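# Graph Matching in Two Passes over Massive Dynamic Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Behnezhad, Derakhshan, Esfandiari, Tan and Yami find a $1-\varepsilon$ approximate bipartite matching with about $n^{1.5}/\varepsilon$ space and $1/\varepsilon$ passes, computing one vertex cover of a growing sample per pass. We ask whether all the covers can be chosen right after the first sample, so that two passes suffice. We determine the space exponent that this takes in streams with insertions and deletions. It is $1+1/(2-\beta)$, where $\beta\in[0,1]$ is the (still unknown) density exponent of Ruzsa–Szemerédi graphs with matchings of linear size. Our algorithm attains this exponent, up to any fixed $\delta>0$, for every fixed $\varepsilon$ and on general graphs, using exponential time. Our lower bound holds for all two-pass algorithms, for a small constant $\varepsilon$ depending on $\delta$, on streams of polynomial length that may contain parallel edges. On such streams it also shows, whatever the value of $\beta$, that two passes need $n^{1.5+\Omega(1/\log\log n)}$ bits for some constant $\varepsilon$.

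## 1 INTRODUCTION

Offline matching algorithms keep the whole graph in memory, which can take order $n^2$ bits for $n$ vertices. In the *dynamic streaming setting* [2], the graph is a sequence of edge insertions and deletions, and an algorithm reads it a few times with much less memory. One pass is of little use here, since any constant approximation needs $\Omega(n^2)$ bits [9, 14].

Lattanzi et al. [19] obtained maximal matchings by repeated sampling. Behnezhad et al. [11] sample $n^{1.5}$ edges and show that *every* vertex cover of the sample leaves only about $n^{1.5}$ edges uncovered. They then repeatedly compute a minimum cover and add its uncovered edges to the sample. For bipartite graphs this gives a $1-\varepsilon$ approximation in $1/\varepsilon$ passes. Ahn and Guha [1] and Assadi [4] use $O(p/\varepsilon)$ passes and about $n^{1+1/p}$ space. With near-linear space and fixed $\varepsilon$, Assadi et al. [7] showed that $\Theta(\log\log n)$ passes are necessary and sufficient. In all these algorithms the number of passes grows with $1/\varepsilon$.

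Without deletions, the problem is tied to Ruzsa–Szemerédi (RS) graphs [22]. Informally, let $N^\beta$ be the largest number of induced matchings of linear size into which an $N$-vertex graph can be decomposed. The best known construction has $N^{\Omega(1/\log\log N)}$ matchings [15], and $\beta$ is only known to lie in $[0,1]$. One pass and $n^{1+\beta+\delta}$ space suffice for insertion-only streams [6, 16]. The multi-pass lower bounds of [3, 10, 20] hold for such streams, so they cannot give an exponent above $1+\beta$.

The sampling lemma of [11] applies to all covers at once, but the algorithm uses only one per pass. In this paper we ask whether this adaptivity is needed, and prove the following.

- **Algorithm (Theorem 4.7).** For all fixed $\varepsilon,\delta>0$, two passes and $O(n^{1+1/(2-\beta)+\delta})$ bits give a $1-\varepsilon$ approximation in general graphs. With $p$ passes, $1/(2-\beta)$ is replaced by
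$$\lambda_p=\frac{1}{1+(1-\beta)+\dots+(1-\beta)^{p-1}}.$$
The covers are chosen by exhaustive search, which takes exponential time.
- **Lower bound (Corollary 5.5).** For every $\delta>0$ there is an $\varepsilon>0$ for which two passes need $\Omega(n^{1+1/(2-\beta)-\delta})$ bits, for infinitely many $n$. The hard streams are bipartite, have polynomial length, and contain parallel edges.

So the exponent $1.5$ of [11] can be approached in two passes for every $\varepsilon$ if and only if $\beta=0$. Some exponent below $2$ works for every $\varepsilon$ if and only if $\beta<1$. In that case $1/(2-\beta)>\beta$, so two passes with deletions cost polynomially more space than one pass without them. We prove optimality only for two passes, and we do not know whether the lower bound holds for streams without parallel edges.

The work closest to our algorithm is that of Behnezhad and Ghafari [12] and of Assadi, Khanna and Kiss [8]. They use *ordered* RS graphs to bound the update time of dynamic matching, and Pratt [21] related ordered RS graphs to ordinary ones. We apply this kind of counting to vertex pairs that have not been read yet. Doing so directly gives the exponent $1.5+\beta/2$, and the optimal exponent comes from choosing covers at several degree scales. Our lower bound uses the RS instances of [16], the deletion idea of Dark and Konrad [14], and parity gadgets as in [3, 5]. Splitting a stream into many random pieces is inspired by Hosseini, Lovett and Yaroslavtsev [17].

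## 2 NOTATIONS

A stream has $\mathrm{poly}(n)$ updates, each changing the multiplicity of one vertex pair by $\pm1$. Multiplicities are never negative. The input $G$ consists of the pairs with positive final multiplicity, and $\mu(G)$ is its maximum matching size. The output is produced after the last pass.

Except in the statement of Theorem 4.7 and in its proof, graphs are bipartite with sides $L,R$ of size $n$, and a *pair* is any element of $L\times R$. For a vertex set $C$, let $U(C)=(L\setminus C)\times(R\setminus C)$ be the set of pairs that $C$ leaves uncovered. For a set $F$ of pairs, $\mathrm{Greedy}(F,D)$ scans $F$ in lexicographic order and keeps a pair if both its ends are in fewer than $D$ pairs kept so far.

Let $\mathrm{RS}_c(N)$ be the largest $t$ such that some bipartite graph with $N$ vertices per side is an edge-disjoint union of $t$ induced matchings of size $\lceil cN\rceil$. Define
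$$\beta=\sup_{0<c<1}\ \limsup_{N\to\infty}\frac{\log \mathrm{RS}_c(N)}{\log N}.$$
Entropy $H$ is measured in bits. For a vector $x$, we write $x_F$ for its restriction to $F$, padded with zeros when it is added to another vector.

## 3 ALGORITHM

Figure 1 gives the algorithm. As in [11], each round samples from a set of candidate edges. The difference is that our candidates are the pairs left uncovered by at least one of many covers. We choose these covers from the sample alone, and keep adding covers as long as they expose many new pairs, whether or not those pairs are edges. The constants $h$ and $\eta$ are set in Section 4.

```
procedure MatchingByManyCovers(G, p, α, d_1, ..., d_{p-1})
    S_0 ← ∅,  P_0 ← L × R
    for r = 1, ..., p do
        S_r ← S_{r-1} ∪ {nα independent uniform edges of G in P_{r-1}}
        if r < p then P_r ← P_{r-1} ∩ Candidates(S_r, d_r)
    return S_p

procedure Candidates(S, d)
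    P ← ∅
    for phase i = 0, ..., h do
        D_i ← ⌈d^(1 - i/h)⌉
        while some vertex cover C of S satisfies
              (a) i = 0 or |U(C) \ P| ≤ n·D_{i-1}, and
              (b) |Greedy(U(C) \ P, D_i)| ≥ η·n·D_i
        do P ← P ∪ U(C)
    return P
```
**Figure 1: Matching via many vertex covers**

Candidate sets are stored as lists of covers. Testing (a) and (b) needs only degree counters, so the search uses $O(n\log n)$ extra bits.

## 4 ANALYSIS

Fix $p\ge2$ and $\varepsilon,\delta\in(0,1)$, and set $h=\lceil1/\delta\rceil$ and $\eta=\varepsilon/(2p(h+1))$. Hidden constants may depend on these parameters. We first bound the number of covers chosen in a phase.

**Definition 4.1 (Ordered Sequence).** Matchings $M_1,\dots,M_t$ form an *ordered sequence* if, for all $i<j$, no edge of $M_j$ has both ends in $V(M_i)$.

The next lemma is due to Pratt [21]. We include the short proof.

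**Lemma 4.2.** *Fix $c\in(0,1)$. An ordered sequence of matchings of size at least $cN$, on $N$ vertices per side, has length $O(N^{\beta+\delta})$.*

*Proof.* Let the length be $t$. For a tuple $(i_1,\dots,i_k)\in[t]^k$, the product $M_{i_1}\times\dots\times M_{i_k}$ is a matching of size at least $c^kN^k$ on $N^k$ vertices per side. At least $t^{k-1}/k$ tuples have the same sum. Of two distinct such tuples, each exceeds the other in some coordinate. Hence their product matchings are edge-disjoint and induced in their union. So $t^{k-1}/k\le \mathrm{RS}_{c^k}(N^k)=O(N^{k(\beta+\delta/2)})$, and we take $k$ to be a large constant. $\square$

A phase with a large degree bound contains an ordered sequence on few vertices, so it must be short.

**Lemma 4.3.** *For $1\le d\le n$, phase $i$ of Candidates chooses $O((n/D_i)^{\beta+\delta})$ covers.*

*Proof.* Write $D=D_i$. Let $C_1,\dots,C_t$ be the chosen covers and $F_1,\dots,F_t$ the corresponding outputs of Greedy. Then $F_j\subseteq U(C_j)$, and $F_j$ is disjoint from $U(C_{j'})$ for $j'<j$.

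Keep $N=\lceil n/(4D)\rceil$ uniformly random vertices on each side. Let $M_j$ consist of the pairs of $F_j$ whose ends are both kept and have no other kept neighbor in $F_j$. The $M_j$ are matchings and form an ordered sequence.

Given that both ends of a pair are kept, each of their at most $2D$ other neighbors is kept with probability $(N-1)/(n-1)\le1/(4D)$. Therefore
$$\mathbb E|M_j|\ge \eta nD\cdot\frac{N^2}{n^2}\cdot\frac12\ge\frac{\eta N}{8}.$$
Since $|M_j|\le N$, we have $|M_j|\ge\eta N/16$ with probability at least $\eta/16$. So in some outcome at least $\eta t/16$ of the matchings are this large. Lemma 4.2 and $N\le 2n/D$ finish the proof. $\square$

We now show that the candidate set contains few edges, and that it nevertheless accounts for every cover of the sample.

**Lemma 4.4.** *Let $1\le d\le n$ and $P=\mathrm{Candidates}(S,d)$. If every vertex cover of $S$ leaves at most $nd$ edges of a graph $G'$ uncovered, then $P$ contains $O(n^{1+\beta+2\delta}d^{1-\beta})$ edges of $G'$.*

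*Proof.* A cover chosen in phase $0$ adds at most $nd=nD_0$ edges. By (a), a cover chosen in phase $i\ge1$ adds at most $nD_{i-1}\le2n^{1+\delta}D_i$ pairs. By Lemma 4.3, phase $i$ thus adds $O(n^{1+\delta}D_i(n/D_i)^{\beta+\delta})$ edges. Since $1\le D_i\le d$, this is within the claimed bound. $\square$

**Lemma 4.5.** *Let $P=\mathrm{Candidates}(S,d)$. Every vertex cover $C$ of $S$ has a superset $C'$ with $|C'\setminus C|\le2(h+1)\eta n$ and $U(C')\subseteq P$.*

*Proof.* Let $P^i$ be the value of $P$ after phase $i$. We construct $C=C_{-1}\subseteq C_0\subseteq\dots\subseteq C_h$ with $|U(C_i)\setminus P^i|\le nD_i$ for $i\geq 0$.

By induction, the cover $C_{i-1}$ satisfies (a) at the end of phase $i$. It must therefore violate (b), so $F=\mathrm{Greedy}(U(C_{i-1})\setminus P^i,D_i)$ has fewer than $\eta nD_i$ pairs. Obtain $C_i$ by adding the vertices of degree $D_i$ in $F$. There are fewer than $2\eta n$ of them. They cover every pair that Greedy rejected, so $U(C_i)\setminus P^i\subseteq F$, as required.

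Finally, $D_h=1$, so in the last step the added vertices cover $F$ as well. Thus $C'=C_h$ works. $\square$

Next we choose the sample sizes. Put $\lambda=\lambda_p$, $\theta=1-\beta$ and $x_r=1-\lambda(\theta+\dots+\theta^r)$. Then
$$1=x_0\ge\dots\ge x_{p-1}=\lambda,\qquad x_r=\beta+\theta(x_{r-1}-\lambda).$$
Set $\alpha=\lceil n^{\lambda+4\delta}\rceil$ and $d_r=\lceil n^{x_{r-1}-\lambda}\rceil$.

**Lemma 4.6.** *With probability $1-o(1)$, all $V_1\subseteq L$ and $V_2\subseteq R$ satisfy $\mu(S_p[V_1,V_2])\ge\mu(G[V_1,V_2])-\varepsilon n$.*

*Proof.* We show by induction that, for large $n$ and $r<p$, the set $P_r$ contains at most $n^{1+x_r+3\delta}$ edges. This is clear for $r=0$.

Let $P_{r-1}$ contain $m$ edges. We use the union bound of [11]. A set that leaves more than $2m/\alpha$ of these edges uncovered is a cover of $S_r$ with probability at most $e^{-2n}$, and there are $4^n$ vertex sets. So with probability $1-o(1)$, every cover of $S_r$ leaves at most $2m/\alpha\le nd_r$ of them uncovered. By Lemma 4.4, $P_r$ then contains $O(n^{1+x_r+2\delta})$ edges, which completes the induction.

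The last round draws at least $n^{1+\lambda+4\delta}$ samples from at most $n^{1+\lambda+3\delta}$ edges. Hence, with probability $1-o(1)$, $S_p$ contains every edge of $G$ in $P_{p-1}$.

Let $C^*$ be a minimum vertex cover of $S_p[V_1,V_2]$. Then $C=C^*\cup(L\setminus V_1)\cup(R\setminus V_2)$ covers every $S_r$. Apply Lemma 4.5 in each round $r<p$ and take the union. This gives $C'\supseteq C$ with $|C'\setminus C|\le\varepsilon n$ and $U(C')\subseteq P_{p-1}$.

An edge of $G$ in $U(C')$ would belong to $S_p$, which $C'$ covers, so there is no such edge. Therefore $C^*\cup(C'\setminus C)$ covers $G[V_1,V_2]$. By Kőnig's theorem $|C^*|=\mu(S_p[V_1,V_2])$, and the lemma follows. $\square$

It remains to implement the sampling and to make the error multiplicative. We use the $\ell_0$-sampler of [18]. It is a linear sketch of polylogarithmic size that returns a uniformly random nonzero entry of a polynomially bounded integer vector, with its value and with inverse polynomial error. By padding the dimension, it also handles entries with polylogarithmically many bits. The hashing step below is standard (see, e.g., [13]).

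**Theorem 4.7.** *For fixed $p\ge2$ and $\varepsilon,\delta>0$, there is a $p$-pass dynamic streaming algorithm that uses $O(n^{1+\lambda_p+\delta})$ bits and, with probability at least $0.9$, finds a $1-\varepsilon$ approximate maximum matching in any $n$-vertex graph. Its running time is not bounded by a polynomial.*

*Proof.* For each power of two $k\le n$, in parallel, hash the vertices uniformly into $N=\lceil800k/\varepsilon\rceil$ buckets. Let $G_k$ be the bipartite graph on two copies of the buckets, in which two distinct buckets are adjacent if $G$ has an edge between them.

For each bucket pair, consider its total multiplicity and the counters of an $\ell_0$-sampler for its edges, with the same random bits for all bucket pairs. Pack these into one integer of polylogarithmic length that is linear in the stream. A second $\ell_0$-sampler, applied to these integers on the current candidate set, returns a uniform candidate edge of $G_k$ together with a witness edge of $G$.

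We can thus run Figure 1 on $G_k$ in $p$ passes, with error parameter $\varepsilon^2/2000$. If $N\le\sqrt n$, we instead store the integers of all bucket pairs. The output is a maximum matching among all witnesses found. The samplers take $n^{1+\lambda+4\delta}\,\mathrm{polylog}\,n$ bits. The covers take $O(n^{1+\beta+\delta})$ bits by Lemma 4.3, and $\beta\le\lambda$. Rescaling $\delta$ gives the space bound.

For correctness, let $k\le\mu(G)<2k$ and fix a maximum matching. Call one of its edges *spoiled* if one of its ends shares a bucket with another matched vertex. This has probability at most $4\mu(G)/N\le\varepsilon/100$. So with probability at least $0.98$, at most $\varepsilon\mu(G)/2$ edges are spoiled.

Orient the unspoiled edges, and let $V_1$ and $V_2$ be the disjoint sets of buckets containing their tails and heads. By Lemma 4.6, the sample contains a matching between $V_1$ and $V_2$ of size at least
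$$(1-\varepsilon/2)\mu(G)-\varepsilon^2N/2000\ge(1-\varepsilon)\mu(G).$$
Its edges use distinct buckets, so their witnesses form a matching of $G$. $\square$

## 5 LOWER BOUND

In this section we show that the exponent is optimal for $p=2$. Fix $c,\gamma\in(0,1)$, a large $N$, and an integer $t$ with $1\le t\le\min\{\mathrm{RS}_c(N),N^{1-\gamma}\}$. The parameters of this section are
$$d=\lceil N/t\rceil,\qquad k=Nd,\qquad \ell=\lceil6/\gamma\rceil,\qquad n=(4\ell+2)k,$$
$$\eta=\frac{c}{320(4\ell+2)},\qquad \kappa=\frac{c\eta^2}{10^4}.$$
Note that $N^\gamma\le d\le N$ and $10\eta n=ck/32$.

### 5.1 Instances

**The core.** Take an RS graph with $N$ vertices per side and $t$ induced matchings of size $\lceil cN\rceil$. Replace each vertex by $d$ copies, called *core vertices*. The $j$-th matching becomes a set $T_j$ of pairs, forming $\lceil cN\rceil$ disjoint copies of $K_{d,d}$ on a vertex set $W_j$. We have $|T_j|\le kd$, and no other $T_{j'}$ has a pair inside $W_j$. Choose independently:

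- a uniform index $J\in[t]$;
- for each $j$, a set $B_j$ containing each vertex of $W_j$ independently with probability $\eta$;
- a set $M$ containing each pair of $\bigcup_jT_j$ independently with probability $1/d$.

Let $\mathcal N$ be the union, over all $j$, of the pairs of $T_j$ with an end in $B_j$.

**The gadgets.** Each core vertex $v$ gets new vertices $w$ and $a_i^u,b_i^u$ for $i\in[\ell]$ and $u\in\{0,1\}$. It also gets bits $z_1,\dots,z_\ell$, which are uniform subject to having odd sum exactly when $v\in W_J$. The gadget edges are
$$va_1^0,\qquad a_i^ub_i^{u\oplus z_i}\ \ (i\le\ell),\qquad b_i^ua_{i+1}^u\ \ (i<\ell),\qquad b_\ell^0w.$$
The four pairs $a_i^ub_i^{u'}$ form the $i$-th *switch* of the gadget. The whole construction is bipartite with $n$ vertices per side. We name the vertices by a uniformly random bijection $\pi$ on each side. Let $\xi$ denote all the random choices made so far.

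**The stream.** Let $E=L\times R$ be indexed by names, and let $K=n^6$. Independently of $\xi$ and of each other, choose uniform vectors $X,Y_1,\dots,Y_K\in\{0,1\}^E$ and a set $A$ containing each vertex independently with probability $\eta$. Let $E_A$ be the set of pairs with no end in $A$.

Let $G_0$ consist of the gadget edges and the pairs $e\in\mathcal N\cup M$ with $X_e=1$. Put
$$y=\mathbf 1_{G_0}-X,\qquad Y=\Big(\sum_iY_i\Big)_{E_A}.$$
The stream inserts $X$, then inserts $Y_1,\dots,Y_K$, and finally adds $V=y_{E_A}-Y$, one pair at a time in a fixed order. It has length $O(n^8)$, and no multiplicity becomes negative. The final graph $G$ agrees with $G_0$ on $E_A$. Observe that $y$ vanishes on $\mathcal N\cup M$.

A good matching has to use many pairs of $M\cap T_J$.

**Lemma 5.1.** *With probability $1-o(1)$, the following holds for every vertex set $Z$ of size at most $ck/32$. Every $1-\eta$ approximate matching of $G$ contains at least $ck/16$ pairs of $M\cap T_J$ that have no end in $A\cup B_J\cup Z$.*

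*Proof.* Each gadget consists of two paths.

If $v\notin W_J$, one path runs from $v$ to $w$, and the gadget has a matching of size $2\ell+1$. The vertex $v$ and the $b$-vertices form a cover of the same size.

If $v\in W_J$, then $v$ and $w$ lie on different paths. The switch edges form a matching of size $2\ell$ that avoids $v$. The $a$-vertices on the path of $v$ and the $b$-vertices on the other path form a cover of size $2\ell$.

Hence the gadget edges have a matching that avoids $W_J$, and a cover $C_0$ that contains all core vertices outside $W_J$, both of the same size $\mu_0$.

Each pair of $T_J$ is in $M$ and has $X_e=1$ independently with probability $1/(2d)$. In each copy of $K_{d,d}$, the expected number of such pairs that share no end with another is $\frac d2(1-\frac1{2d})^{2d-2}\ge d/6$. By Hoeffding's inequality over the copies, these pairs give a matching of size at least $ck/8$ with probability $1-o(1)$. Also $|A|,|B_J|\le3\eta n$ with probability $1-o(1)$.

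Then $\mu(G)\ge\mu_0+ck/8-3\eta n$. As $\mu(G)\le n$, a $1-\eta$ approximation has at least $\mu_0+ck/8-4\eta n$ edges. At most $\mu_0+6\eta n+ck/32$ of them touch $C_0\cup A\cup B_J\cup Z$. At least $ck/16$ edges remain, and they all lie in $M\cap T_J$. $\square$

### 5.2 The Two Passes

We analyze both passes with one entropy bound, a form of the idea in [14]. In this lemma the symbols are generic, and entropies are computed for a fixed value of $\mathcal N$.

**Lemma 5.2.** *Let $X\in\{0,1\}^E$ be random with entropy $|E|-\Delta$, and let $T_1,\dots,T_t\subseteq E$ be disjoint. Independently of $X$, let each set $B_j$ contain each vertex with probability $\eta$, all choices being independent. Let $\mathcal N$ be the union, over all $j$, of the pairs of $T_j$ with an end in $B_j$. Define*
$$\phi_e=1-H\big(X_e\mid X_{E\setminus(\mathcal N\cup\{e\})}\big).$$
*Then the expected sum of $\phi_e$ over $e\in\bigcup_jT_j\setminus\mathcal N$ is at most $\Delta/\eta^2$.*

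*Proof.* For $e\in T_j$, let $\mathcal N^e$ be the set obtained in place of $\mathcal N$ when both ends of $e$ are removed from $B_j$. Define $\psi_e$ like $\phi_e$, but using $\mathcal N^e$. Then $\psi_e\ge0$, and $\psi_e=\phi_e$ if $e\notin\mathcal N$. Moreover, $\psi_e$ is independent of whether the ends of $e$ lie in $B_j$.

Let $F$ be the union, over all $j$, of the pairs of $T_j$ with both ends in $B_j$. For $e\in F$ we have $F\subseteq\mathcal N^e\cup\{e\}$. Therefore
$$\sum_{e\in F}\psi_e\le\sum_{e\in F}\big(1-H(X_e\mid X_{E\setminus F})\big)\le|F|-H(X_F\mid X_{E\setminus F})\le\Delta.$$
The expectation of the left side is $\eta^2\sum_e\mathbb E\psi_e$, where the sum is over $\bigcup_jT_j$. $\square$

Consider a deterministic algorithm with $s$ bits of memory. In its first pass, let $\sigma_0$ be the state after $X$ and $\sigma_i$ the state after $Y_i$, and let $\tau=(\sigma_0,\dots,\sigma_K)$. The next lemma says that this pass can only see $y$ on a small set of pairs, which is chosen independently of $\xi$.

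**Lemma 5.3.** *There is a set $Q\subseteq E_A$, determined by $(\tau,A)$, with $\mathbb E|Q|\le2s/\eta^2$ and the following property. For every value of $(\tau,A)$ and every fixed $y\in\{-1,0,1\}^E$, the conditional laws of $y_{E_A}-Y$ and $y_Q-Y$ are within total variation distance $5/n$.*

*Proof.* Given $\tau$, the $Y_i$ are independent, and $Y_i$ is uniform over the vectors that lead from $\sigma_{i-1}$ to $\sigma_i$. Thus $I(Y_i;\tau)=I(Y_i;\sigma_i\mid\sigma_{i-1})\le s$.

Apply Lemma 5.2 to this conditional law of $Y_i$, with $t=1$, $T_1=E$ and $B_1=A$. Call the resulting quantities $\phi_{i,e}$. Let $Q$ consist of the pairs $e\in E_A$ with $\frac1K\sum_i\phi_{i,e}>\frac12$. Then $\mathbb E|Q|\le2s/\eta^2$.

Now fix $(\tau,A)$ and $e\in E_A\setminus Q$. Generate each $(Y_i)_{E_A}$ as follows. First draw its coordinates other than $e$, and let $q_i$ be the conditional probability that coordinate $e$ equals $1$. With probability $2\min(q_i,1-q_i)$, set this coordinate by a fair coin. Otherwise give it the likelier value.

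The binary entropy satisfies $H_2(q)\le2\sqrt{q(1-q)}$, so $2\min(q,1-q)\ge H_2(q)^2/2$. The average over $i$ of $\mathbb EH_2(q_i)=1-\phi_{i,e}$ is at least $1/2$. By Jensen's inequality, the expected number of fair coins is at least $K/8$. By independence over $i$, there are at least $K/16$ of them, except with probability $e^{-K/64}$.

A sum of $m$ fair coins is within distance $1/\sqrt m$ of its shift by one. Conditioning on everything but the outcomes of the coins, we see that $Y$ and $Y\pm\mathbf 1_e$ are within distance $4/\sqrt K+e^{-K/64}\le5/n^3$. Total variation distance is invariant under translation, so the triangle inequality over at most $n^2$ pairs completes the proof. $\square$

We now show that $Q$ reveals nothing about $J$ and little about the sets $B_j$. The second pass then has to divide its memory among all $t$ sets $T_j$.

**Theorem 5.4.** *For the parameters above and $N$ sufficiently large, every two-pass algorithm that finds a $1-\eta$ approximate matching with probability at least $2/3$ on these streams uses more than $\kappa kN=\Omega(n^{3/2}\sqrt t)$ bits.*

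*Proof.* Suppose that $s\le\kappa kN$. Then $s\le\kappa k^2/d$ and $s\le\kappa kdt$. By averaging, we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$ on our distribution.

**Step 1: $Q$ misses most of the instance.** Let $Z_j$ be the set of ends of the pairs in $Q\cap T_j$. Since $Q$ is independent of $\pi$ and $J$,
$$\mathbb E|Z_J|\le\frac{2kd\,\mathbb E|Q|}{n^2}\le\frac{4\kappa k}{\eta^2}.$$
By Markov's inequality, $|Z_J|\le ck/32$ with probability at least $0.98$.

Let $M^\circ$ be the set of pairs of $M\cap T_J$ with no end in $A\cup B_J\cup Z_J$. Let $\mathcal E$ be the event that the output has at least $ck/16$ pairs in $M^\circ$ and that all of these have $X_e=1$. By Lemma 5.1, $\Pr[\mathcal E]\ge0.6$.

Let $\mathcal G$ be the event that every gadget has a switch disjoint from $Q$. By Markov's inequality, $|Q|\le n^2/(16\sqrt d)$ with probability $1-o(1)$. Fix such a $Q$. The switches of a gadget are vertex-disjoint, so if we expose their names one switch at a time, each meets $Q$ with conditional probability at most $16|Q|/n^2\le d^{-1/2}$. All $\ell$ of them meet $Q$ with probability at most $d^{-\ell/2}\le N^{-3}$. There are $2k\le2N^2$ gadgets, so $\Pr[\mathcal G]=1-o(1)$.

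**Step 2: replacing the first pass by queries.** Modify the experiment as follows. After drawing $(\xi,X,\tau,A)$, draw a fresh $\tilde Y$ from the law of $Y$ given $(\tau,A)$, and set $V=y_Q-\tilde Y$. Then draw $Y_1,\dots,Y_K$ from their conditional law in the original experiment given $(\tau,A,y,V)$, or arbitrarily if that law is undefined.

By Lemma 5.3, the joint law of $(\xi,X,\tau,A,V,Y_1,\dots,Y_K)$ changes by at most $5/n$. We work in the modified experiment from now on. In it, $\Pr[\mathcal E\cap\mathcal G]\ge1/2$.

Let $\omega=(\tau,A,\tilde Y)$. The state at the end of the first pass is now a function of $\omega$ and $y_Q$. Let $\sigma'$ be the state after $X$ in the second pass. Let $\rho$ list the sets $B_j\cap Z_j$, the set $M\cap Q$, and the bits of all switches that meet $Q$. Put $\Lambda=(\omega,\pi,\rho,\sigma')$.

Given $(\omega,\pi)$, the vector $X$ is independent of the remaining choices in $\xi$, and these have their original law. Furthermore, $(\omega,\pi,\rho,X)$ determines $y_Q$, and hence $\sigma'$. Therefore:

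1. Given $\Lambda$, the vector $X$ is independent of $\xi$.
2. The event $\mathcal G$ is determined by $\Lambda$. On $\mathcal G$, the revealed switch bits are uniform whatever $J$ is. So given $\Lambda$, the index $J$, the sets $B_j\setminus Z_j$ and the set $M\setminus Q$ are independent and have their original laws.
3. We have $I(X;\Lambda)\le I(X;\omega,\xi)+s\le2s$, because $(\omega,\xi)$ depends on $X$ only through $\sigma_0$.

**Step 3: the second pass learns little about $M^\circ$.** Fix a value of $\Lambda$ in $\mathcal G$. Let $T'_j$ be the set of pairs of $T_j$ with no end in $Z_j$, and let $\mathcal N'=\mathcal N\cap\bigcup_jT'_j$. Apply Lemma 5.2 to the conditional law of $X$ and the sets $T'_j$, obtaining quantities $\phi_e$.

A pair $e\in T'_j$ is not in $Q$. So by fact 2, the event that $e\in M$ and $J=j$ has probability $1/(dt)$, independently of all the sets $B_{j'}$. Since $M^\circ\subseteq(M\cap T'_J)\setminus\mathcal N'$, fact 3 gives
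$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{e\in M^\circ}\phi_e\Big]\le\frac{2s}{\eta^2dt}\le\frac{2\kappa k}{\eta^2}.\tag{1}$$

Let $\Gamma$ consist of $\Lambda$, $\xi$, the coordinates of $X$ outside $\mathcal N'\cup M^\circ$, and the independent randomness used to redraw the $Y_i$. Since $y$ vanishes on $\mathcal N'\cup M^\circ$, the value of $\Gamma$ determines $y$. It therefore determines $V$ and the $Y_i$. It also contains $\sigma'$, so it determines the output.

Fix $(\Lambda,\xi)$ in $\mathcal G$. By fact 1 and the chain rule,
$$H(X_{M^\circ}\mid\Gamma)\ge\sum_{e\in M^\circ}H\big(X_e\mid X_{E\setminus(\mathcal N'\cup\{e\})}\big)=|M^\circ|-\sum_{e\in M^\circ}\phi_e.$$
On the other hand, given $\Gamma$, the event $\mathcal E$ is either impossible or fixes at least $ck/16$ specified coordinates of $X_{M^\circ}$. Hence
$$H(X_{M^\circ}\mid\Gamma)\le1+|M^\circ|-\Pr[\mathcal E\mid\Lambda,\xi]\cdot\frac{ck}{16}.$$
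Averaging over $(\Lambda,\xi)$ in $\mathcal G$ and using (1), we get
$$\frac{ck}{32}\le\Pr[\mathcal E\cap\mathcal G]\cdot\frac{ck}{16}\le1+\frac{2\kappa k}{\eta^2}=1+\frac{ck}{5000}.$$
This is false for large $N$, so $s>\kappa kN$. Finally, $n=\Theta(k)=\Theta(N^2/t)$, so $kN=\Theta(n^{3/2}\sqrt t)$. $\square$

**Corollary 5.5.** *Consider two-pass algorithms that find a $1-\varepsilon$ approximate matching with probability at least $2/3$, on bipartite dynamic streams of length $O(n^8)$ with parallel edges allowed.*

1. *For every $\delta>0$ there is an $\varepsilon>0$ for which they need $\Omega(n^{1+1/(2-\beta)-\delta})$ bits, for infinitely many $n$.*
2. *There is an absolute constant $\varepsilon>0$ for which they need $n^{3/2+\Omega(1/\log\log n)}$ bits, for infinitely many $n$.*

*Proof.* If $\beta=0$, put $b=0$. Otherwise take $b\in(0,\beta)$ with $1/(2-b)\ge1/(2-\beta)-\delta$. For some $c$ and infinitely many $N$, we have $\mathrm{RS}_c(N)\ge N^b$. Apply Theorem 5.4 with $t=\lfloor N^b\rfloor$ and $\gamma=(1-b)/2$. Then $n=\Theta(N^{2-b})$, and the bound is $\Omega(nN)=\Omega(n^{1+1/(2-b)})$.

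For the second part, Fischer et al. [15] show that $\mathrm{RS}_c(N)\ge N^{\Omega(1/\log\log N)}$ for an absolute constant $c$ and infinitely many $N$. Apply Theorem 5.4 with $\gamma=1/2$ and $t=\min\{\mathrm{RS}_c(N),\lfloor\sqrt N\rfloor\}$. $\square$
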